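# p-Adic Deep Belief Networks with One Filter: Asymptotically Optimal Universality for Odd p

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-adic deep belief networks of Zúñiga-Galindo are convolutional Boltzmann machines on a finite tree. To deepen such a network, he copies a visible field of $m=p^l$ bits periodically to the new leaves, and his approximation scheme reaches depth $l+2^m$. We show that after this copying all hidden units use shifts of a single filter, and that the networks nevertheless represent every strictly positive distribution exactly. For odd $m\to\infty$, we prove that $(1+o(1))2^m$ hidden units are necessary and sufficient, even if the filter is fixed in advance up to a scalar. For odd $p$ the minimal universal depth is therefore $\lceil m\log_p2+o(1)\rceil$. For $p=2$ and $l\ge3$ it lies between $m$ and $m+l$, and no filter fixed up to a scalar is universal. Radial kernels are far from universal at every depth when $m$ is large.

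## 1. Introduction

Statistical field theories over the $p$-adic numbers have been proposed as a framework for hierarchical neural networks, see [13], [14]. Cutting the tree $\mathbb Z_p$ at depth $L$ turns such a theory into a finite network indexed by $G_L=\mathbb Z_p/p^L\mathbb Z_p$. The *$p$-adic discrete deep belief network* (DBN) of [13] has binary fields $v,h$ and energy

$$E(v,h)=-\sum_{j,k\in G_L}w_kv_{j+k}h_j-\sum_{j\in G_L}a_jv_j-\sum_{j\in G_L}b_jh_j. \tag{1.1}$$

It is a convolutional restricted Boltzmann machine (RBM), compare [5], in which each unit has its own bias.

The data are vectors $x\in\{0,1\}^m$, where $m=p^l$. In [13, Section 4.1] they are placed on a deeper tree by the rule $v_j=x_{j\bmod m}$. Following Le Roux and Bengio [4], that article adds one level for each point in the support of the target distribution. A general target thus takes depth $l+2^m$, and a tree with $p^{l+2^m}$ leaves. Our aim is to find how far this depth can be reduced.

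The copying rule is a strong constraint. At every depth, the weight vectors of all hidden units are cyclic shifts of one vector in $\mathbb R^m$, which we call the *filter*. The proofs in [4], [7], [8] choose a new weight vector for each hidden unit, so they do not apply. The proof in [13] does the same, see Remark 1. Hence universality itself has to be established. Counting parameters shows that it requires at least $2^m-2m-1$ hidden units.

In Theorem 1 we prove, for every $m\ge2$, that $m2^{m+1}$ hidden units represent all strictly positive distributions. Our main result, Theorem 2, states that for odd $m\to\infty$ the counting bound is asymptotically attained: $(1+o(1))2^m$ hidden units suffice. Only the biases and the scale of the filter depend on the target. In Theorem 3 we deduce that the minimal universal depth is

$$L(p,l)=\lceil p^l\log_p2+o(1)\rceil\qquad(p\text{ odd},\ p^l\to\infty).$$

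For $p=2$ we determine it only to within $l$ levels. Theorem 1 and the counting bound are explicit. For the size $p=3$, $l=6$ used in the experiments of [14], they replace the depth $6+2^{729}$ by $460\le L(3,6)\le467$.

The main difficulty is convexity. The log-probability is a sum of convex functions of $m$ linear forms, and these functions must be very curved in order to separate $2^m$ states. We make the curvatures cancel on the cube by using filters with almost perfect autocorrelation. To reach the counting bound, each of the $m$ shifts must also control its own share of the states without destroying this cancellation.

Section 2 fixes notation. Section 3 describes the marginal distributions and gives the lower bounds. Section 4 proves universality, and Section 5 proves the sharp bound. The last two sections compare our results with earlier work and state open problems.

## 2. Basic facts and notation

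The group $G_l$ is cyclic of order $p^l$. Its balls are the residue classes modulo $p^i$, $0\le i\le l$. A kernel is *radial* if $w_k$ depends only on $|k|_p$. Most of our arguments use only the cyclic structure, so $m\ge2$ is an arbitrary integer unless we say otherwise.

Let $\Omega=\{0,1\}^{\mathbb Z/m}$ and $(T^rx)_k=x_{k+r}$. For a function $f$ on $\Omega$ we write $f_r=f\circ T^r$. We write $f\simeq g$ if $f-g$ is affine on $\Omega$. Notice that $x_k^2=x_k\simeq0$. We put $t_+=\max(t,0)$.

An *arc* is a set $[i,j]=\{i,i+1,\dots,j\}\subset\mathbb Z/m$. For an arc $S$, let $\mathcal V(S)$ be the span of all functions that depend only on the coordinates in some translate of $S$. This space is shift invariant. Any $k$ points of $\mathbb Z/m$ miss an arc with at least $m/k-1$ points. Consequently,

$$\mathcal V(S)\text{ contains all polynomials of degree}\le k\quad\text{if }k\,(m-|S|+1)\le m. \tag{2.1}$$

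Implied constants are absolute unless a subscript indicates otherwise.

## 3. p-Adic DBNs with a copied visible field

### 3.1. The marginal distributions

Let $N=mH$, where $H$ is a positive integer. Take the energy (1.1) on $\mathbb Z/N$, with $v_j=x_{j\bmod m}$. We denote by $\mathcal M(m,N)$ the set of all marginals $P(x)\propto\sum_he^{-E}$. In [13] some hidden units are frozen at $0$. This is the limit $b_j\to-\infty$, so it does not enlarge the closure of $\mathcal M(m,N)$.

The model is *universal* if $\inf_{P\in\mathcal M(m,N)}KL(Q\mid P)=0$ for every distribution $Q$ on $\Omega$. This holds if it contains all strictly positive distributions. We denote by $L(p,l)$ the least $L\ge l$ for which $\mathcal M(p^l,p^L)$ is universal.

**Lemma 1.** *A strictly positive distribution $P$ belongs to $\mathcal M(m,mH)$ if and only if*

$$\ln P\simeq\sum_{r\in\mathbb Z/m}\sum_{i=1}^H\ln\left(1+e^{U_r-t_{r,i}}\right) \tag{3.1}$$

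*for some linear form $U$ (the filter) and some real thresholds $t_{r,i}$.*

*Proof.* Put $U(x)=\sum_{k\in\mathbb Z/N}w_kx_{k\bmod m}$. The input of the hidden unit $j$ is $U_j+b_j$, and $U_j$ depends only on $j\bmod m$. Summing over $h$ gives (3.1). Every filter, every family of thresholds and every linear term arise in this way. The constant term is fixed by normalization. ∎

**Remark 1.** Lemma 1(iv) of [13] gives the added hidden unit a weight vector independent of the old ones, which is incompatible with Lemma 1 above. The proof there uses $v^{l+1}_{j+ap^l}=v^l_j$ in part (i), but $v^{l+1}_{j+ap^l}=0$ for $a\ne0$ in part (iii). The approximation arguments of [13] therefore concern an RBM whose added units have untied weights. We use none of the results of [13].

### 3.2. Two lower bounds

The first bound is the usual parameter count, see [6].

**Proposition 1.** *If $\mathcal M(m,N)$ is universal, then $N\ge2^m-2m-1$.*

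*Proof.* By (3.1), $P$ is a rational function of the exponentials of $N+2m$ real parameters. Hence $\mathcal M(m,N)$ and its closure are semialgebraic of dimension at most $N+2m$, see [1, Section 2.8]. By Pinsker's inequality, a universal model is dense in a simplex of dimension $2^m-1$. ∎

The second bound concerns the radial kernels of [13, Remark 1]. Its last step is a known argument for exponential families, see [10].

**Proposition 2.** *Let $m=p^l$. There is a distribution $Q$ such that*

$$KL(Q\mid P)\ge m\ln2-\tfrac12(l+3)^2\ln p$$

*for every $L\ge l$ and every $P\in\mathcal M(m,p^L)$ with a radial kernel.*

*Proof.* For a radial kernel, $U_r(x)$ is a linear combination of the numbers of ones of $x$ in the $l+1$ balls of $G_l$ containing $r$. Thus $\ln P$ lies in a fixed vector space, containing the constants, of dimension at most

$$\Delta=m\prod_{i=0}^l(p^i+1)\le p^{(l+3)^2/2}.$$

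By Carathéodory's theorem, some $Q$ supported on at most $\Delta$ points has the same expectations on this space as the uniform distribution. Jensen's inequality gives $-\sum Q\ln P=-2^{-m}\sum\ln P\ge m\ln2$. The entropy of $Q$ is at most $\ln\Delta$. ∎

For comparison, the uniform distribution approximates every $Q$ with error at most $m\ln2$.

### 3.3. A zero-temperature criterion

We use the piecewise linear, or tropical, version of (3.1), see [2]:

$$\mathcal R(U,t)=\sum_{r\in\mathbb Z/m}\sum_{i=1}^H(U_r-t_{r,i})_+\in\mathbb R^\Omega .$$

If no threshold is a value of $U$, then $\mathcal R$ is smooth near $(U,t)$. Its derivative in $t_{r,i}$ is minus the *step function* $1[U_r>t_{r,i}]$.

**Lemma 2.** *Assume that no threshold is a value of $U$ and that $\mathcal R(U,t)\simeq0$. Assume also that the partial derivatives of $\mathcal R$ at $(U,t)$ and the affine functions together span $\mathbb R^\Omega$. Then $\mathcal M(m,N)$ contains all strictly positive distributions, for every multiple $N\ge mH$ of $m$. If the step functions and the affine functions already span $\mathbb R^\Omega$, then only the filters $\beta U$, $\beta>0$, are needed.*

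*Proof.* After adding thresholds larger than $\max U$, we may assume that $N=mH$. Let $\vartheta$ consist of a filter, thresholds and an affine function. Let $\mathcal R(\vartheta)$ now include this affine summand, and define $\mathcal S(\vartheta)$ in the same way with $\ln(1+e^t)$ in place of $t_+$. For $\beta>0$ we have

$$\|\mathcal S(\beta\vartheta)-\beta\mathcal R(\vartheta)\|_\infty\le N\ln2 .$$

By hypothesis, $\mathcal R$ has a zero at which its differential is onto. It therefore has a continuous right inverse $f\mapsto\vartheta(f)$ on a ball $\|f\|_\infty\le\delta$. Under the last hypothesis, the filter can be held fixed here. Given $Q>0$, the map

$$f\longmapsto f+\beta^{-1}\big(\ln Q-\mathcal S(\beta\vartheta(f))\big)$$

takes values of norm at most $(\|\ln Q\|_\infty+N\ln2)/\beta$. For large $\beta$ it has a fixed point $f$, by Brouwer's theorem. Then $\ln Q=\mathcal S(\beta\vartheta(f))$, and Lemma 1 applies. ∎

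## 4. One filter is enough

**Theorem 1.** *Let $m\ge2$.*

*(i) If $m$ is odd and $H\ge2^{m+1}$, then $\mathcal M(m,mH)$ contains all strictly positive distributions. The multiples of one explicit filter suffice.*

*(ii) If $m$ is even and $H\ge2^m$, then $\mathcal M(m,mH)$ contains all strictly positive distributions. However, the multiples of a fixed filter are not universal, whatever the number of hidden units.*

*Proof.* Put $M=2^m-1$ and $X=\sum_{k=0}^{m-1}2^{m-1-k}x_k$, so that $2X-X_1=Mx_0$. Define

$$U=2X_1-X=3X-2Mx_0 .$$

Then $U^2-M^2x_0=3X_1^2-3X^2$. Summing over the shifts gives $\sum_rU_r^2\simeq0$.

Let $\delta=\gcd(3,M)$, which is $1$ for odd $m$ and $3$ for even $m$. The filter $V=U/\delta$ takes integer values, and $\max V-\min V=(2M-3)/\delta\le H$. For each $r$, place one threshold at each half-integer between $\min V$ and $\max V$. Then

$$\mathcal R=\tfrac12\sum_r(V_r-\min V)^2\simeq0 .$$

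The step functions and the constants span all functions of each $U_r$.

(i) For odd $m$, the residue of $U$ modulo $3$ determines $x_0$. Hence $U$ is injective, and Lemma 2 applies.

(ii) Distinct states with the same value of $U$ have values of $X$ differing by $2M/3$. A state beginning with $011$ or $100$ has $M/3<X<2M/3$, so it shares its value of $U$ with no other state. Every state has such a shift, except the constant states $\mathbf0,\mathbf1$ and the two alternating states $\mathbf e,\mathbf o$. Thus the step functions and the affine functions span a space containing the kernel of

$$\Lambda f=f(\mathbf0)+f(\mathbf1)-f(\mathbf e)-f(\mathbf o).$$

Up to an affine function, the derivative of $\mathcal R$ in the coefficient of $x_0$ is $\sum_rV_rx_r$. This function vanishes at $\mathbf0,\mathbf e,\mathbf o$ and equals $mM/\delta$ at $\mathbf1$. It lies outside $\ker\Lambda$, so Lemma 2 applies.

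Finally, let $u_e,u_o$ be the sums of the even and of the odd coefficients of an arbitrary filter. By (3.1), $\Lambda(\ln P)$ is a sum of terms $\varphi(0)+\varphi(u_e+u_o)-\varphi(u_e)-\varphi(u_o)$ with $\varphi$ strictly convex. It therefore has the sign of $u_eu_o$, and rescaling the filter cannot reverse this sign. Since $\Lambda(\ln Q)$ takes both signs on strictly positive $Q$, some such $Q$ cannot be approximated. ∎

## 5. The parameter count is attained for odd m

In Theorem 1(i) one shift separates all the states, and the other shifts only cancel its curvature. We now make almost every hidden unit useful. We start with a filter on about half of the coordinates and stack most thresholds exactly on its values. We then add the other coordinates with tiny weights, and spread each stack over the new values that appear.

### 5.1. The key construction

A *ramp* is a convex piecewise linear function on $\mathbb R$ with finitely many pieces and integer slopes. It is an affine function plus a sum $\sum_i(t-t_i)_+$. The $t_i$, counted with multiplicity, are its *knots*. We write $\partial F(t)$ for the interval between the left and right derivatives of $F$ at $t$.

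Let $S$ be an arc. We call the elements of $\{0,1\}^S$ *words*. A *configuration of size $H$ on $S$* consists of a linear form $U$ in the coordinates of $S$, injective on words, and ramps $F^r$, $r\in\mathbb Z/m$, with $H$ knots each, such that:

- (a) $\sum_rF^r(U_r)\simeq0$;
- (b) each $F^r$ has a knot strictly between any two consecutive values of $U$.

We assign to each word $y$ a *room*. This is a set of consecutive integers $[\rho,\rho+\lambda)$ contained in $\partial F^r(U(y))$ for every $r$. A room of length $\lambda$ guarantees at least $\lambda-1$ knots at $U(y)$. The *total room* is the sum of these lengths over all words.

In the next two lemmas, $J$ is an arc that follows $S$ and is disjoint from it. We let $Y\in\{0,\dots,2^{|J|}-1\}$ be the number whose binary digits are the coordinates in $J$, the first one being the most significant.

**Lemma 3.** *Take a configuration of size $H$ on $S$. For each $r$ and each word $y$, let $\phi^{r,y}$ be a ramp whose slopes lie in the room of $y$. Assume that*

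$$x\longmapsto\sum_r\phi^{r,(T^rx)|_S}\big(Y_r(x)\big)\quad\text{belongs to }\mathcal V(S). \tag{5.1}$$

*Then, for all small $\epsilon>0$, there are ramps $\widetilde F^r$ with $H$ knots each such that:*

*(i) $\sum_r\widetilde F^r(U_r+\epsilon Y_r)\simeq0$;*

*(ii) $\widetilde F^r(U(y)+\epsilon\tau)-\epsilon\phi^{r,y}(\tau)$ is constant for $-1\le\tau\le2^{|J|}$;*

*(iii) the intervals $U(y)+\epsilon[-1,2^{|J|}]$ are disjoint, and $\widetilde F^r$ has a knot strictly between any two consecutive ones.*

*Proof.* Add to $\phi^{r,y}$ nonnegative integer multiples of $(-2-\tau)_+$ and $(\tau-2^{|J|}-1)_+$, so that its extreme slopes become the endpoints of $\partial F^r(U(y))$. This does not change it on $[-1,2^{|J|}]$. It now has as many knots $\tau_i$ as $F^r$ has at $U(y)$. Move those knots of $F^r$ to the points $U(y)+\epsilon\tau_i$.

Do this for all $y$. For small $\epsilon$ and $-1\le\tau\le2^{|J|}$, the value of the new ramp at $U(y)+\epsilon\tau$ is exactly

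$$F^r(U(y))+\epsilon\phi^{r,y}(\tau)+\epsilon\kappa^{r,y},$$

where $\kappa^{r,y}$ does not depend on $\epsilon$ or $\tau$. By (a) and (5.1), the sum in (i) is now an affine function plus $\epsilon f$, where $f\in\mathcal V(S)$ does not depend on $\epsilon$.

Use (b) to select one knot $t$ of each $F^r$ in each gap between values of $U$. Since $U$ is injective on words, we can write

$$f=\text{const}+\sum_{r,t}\xi_{r,t}\,1[U_r>t].$$

Move each selected knot $t$ to $t+\epsilon\xi_{r,t}$. For small $\epsilon$ it stays between the two neighboring intervals, and the move subtracts $\epsilon\xi_{r,t}1[U_r>t]$ from the sum. This proves (i)–(iii). ∎

**Lemma 4.** *Suppose that a configuration on $S$ has rooms*

$$[\rho-A^-,\ \rho+2^{|J|}\lambda+A^+),$$

*where $\rho$, $\lambda\ge1$ and $A^\pm\ge0$ are integer-valued functions of the word. Suppose that*

$$(\rho-\tfrac12)Y+\tfrac12\lambda Y(Y+1)\in\mathcal V(S). \tag{5.2}$$

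*Cut each room into $2^{|J|}$ pieces at the points $\rho+j\lambda$, $0<j<2^{|J|}$. Then these pieces, in the order of $Y$, are rooms for a configuration of the same size on $S\cup J$.*

*Proof.* Let $\phi(0)=0$. For $0<j<2^{|J|}$, give $\phi$ the slope $\rho+j\lambda-1$ on $[j-1,j-\frac12]$ and the slope $\rho+j\lambda$ on $[j-\frac12,j]$. On the two remaining half-lines, use the least and the greatest integer of the room.

This ramp has a knot between any two consecutive values of $Y$, and $\partial\phi(Y)$ contains the required piece. Moreover, $\phi(Y)$ is the function in (5.2). Apply Lemma 3, with this choice for every $r$. ∎

### 5.2. A filter on half of the coordinates

From now on, $q\ge7$ is a large fixed integer, and $m=2n+1$ is sufficiently large in terms of $q$.

**Lemma 5.** *Let $S_0=[-1,n+1]$. There are integer-valued functions $g,A^-,A^+$ on $\{0,1\}^{S_0}$ with the following properties.*

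*(i) The function $g$ is affine. The functions $A^\pm$ depend only on the coordinates in $[-1,q]\cup\{n,n+1\}$, and $0\le A^\pm\le12q$.*

*(ii) For each integer $K\ge1$, there is a configuration on $S_0$ with rooms $[K(g-A^-),\,K(g+2+A^+))$. Its size is at most $1+O(1/q)$ times its total room.*

*Proof.* **Step 1: an integer filter.** Put $c=3\cdot2^n$, $\varsigma=(-1)^{n+1}$, $d=x_{-1}+2x_0$, and

$$\Gamma=\frac c2x_0+9\sum_{k=1}^{n-1}(-1)^{k-1}2^{n-1-k}x_k+\varsigma(5x_n-2x_{n+1}).$$

Comparing coefficients gives

$$2\Gamma_{-1}+\Gamma=c\,d+\varsigma(x_{n-1}+x_n-2x_{n+1}). \tag{5.3}$$

The sum over $k$ takes $2^{n-1}$ consecutive integer values, once each. The values $-2,0,3,5$ of $5x_n-2x_{n+1}$ are distinct modulo $9$. Hence the pair $(\Gamma,d)$ determines the word.

Let $Z_i$ be the set of values of $\Gamma$ on words with $x_0=i$. It is the intersection of a $9$-periodic set with an interval of length $9\cdot2^{n-1}-2$, and its gaps are at most $3$. Also $Z_1=Z_0+c/2$. Thus $Z_0\cup Z_1$ has diameter $2c-2$ and gaps at most $3$. In particular, $|\Gamma|\le2c$.

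**Step 2: cancellation.** Put

$$\theta=\frac1{c^2}\Big(1-\frac1{qc}\Big),\qquad U=\Gamma+\theta\,\Gamma_{-1},\qquad4\alpha=1+\theta^2-\theta(c^2+2)=\frac1{qc}+O(c^{-2}).$$

Let $\gamma(z)$ and $u(z)$ be obtained from $\Gamma$ and $U$ by replacing $x_k$ with $z^k$. Then (5.3) reads

$$(2+z)\gamma(z)=(1+2z)\big(c+\varsigma(z^n-z^{n+1})\big).$$

If $z^m=1$, then $|2+z|=|1+2z|$, and $z^n-z^{n+1}=z^n-z^{-n}$ is purely imaginary. Hence $|\gamma(z)|^2=c^2+2-z-z^{-1}$, and

$$|u(z)|^2=|\gamma(z)|^2\,|1+\theta z^{-1}|^2=\text{const}-4\alpha(z+z^{-1})-\theta(z^2+z^{-2}).$$

These coefficients are the cyclic autocorrelations of $U$. Therefore

$$\tfrac12\sum_rU_r^2\simeq-4\alpha\sum_rx_rx_{r+1}-\theta\sum_rx_rx_{r+2}.$$

Since $d^2\simeq4x_{-1}x_0$, the function $\Psi=\frac12U^2+\alpha d^2+\theta x_0x_2$ satisfies

$$\sum_r\Psi_r\simeq0. \tag{5.4}$$

**Step 3: the ramp.** We have $U=\Gamma+O(1/c)$. By (5.3), we also have

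$$U=(1-\theta/2)\Gamma+\frac d{2c}+O(c^{-2}).$$

So $U$ is injective on words, and it orders them lexicographically by $(\Gamma,d)$. Let $y<y'$ be consecutive words, and use primes for values at $y'$. Then

$$4q\,\frac{\Psi'-\Psi}{U'-U}=2q(U+U')+4q\,\frac{\alpha(d'^2-d^2)+O(c^{-2})}{U'-U}=\sigma+O(q/c),$$

where $\sigma$ is the integer

$$\sigma=\begin{cases}4q\Gamma+2(d+d')&\text{if }\Gamma'=\Gamma,\\ 2q(\Gamma+\Gamma')&\text{if }\Gamma'>\Gamma.\end{cases}$$

For large $n$ the error term has absolute value less than $1$.

Put $\sigma^+(y)=\sigma^-(y')=\sigma$ and $g=4q\Gamma+4d-1$. Set $\sigma^-=g-1$ for the first word and $\sigma^+=g+3$ for the last. Since $q\ge7$, every word satisfies

$$\sigma^-\le g-1,\qquad\sigma^+\ge g+3,\qquad\sigma^+-\sigma^-\le12q .$$

Through each point $(U(y),4qK\Psi(y))$ draw the two lines of slopes $K(\sigma^-(y)+1)$ and $K(\sigma^+(y)-1)$. Let $F$ be the upper envelope of all these lines. The chord joining two consecutive points has slope strictly between $K(\sigma-1)$ and $K(\sigma+1)$. Hence $F$ is a ramp that passes through all the points, is supported by all the lines, and has a knot in each gap.

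By (5.4), $U$ and the ramps $F^r=F$ form a configuration. Its size is at most $K\Sigma$, where

$$\Sigma=\sum_y(\sigma^+-\sigma^-)=8qc+O(q).$$

**Step 4: the rooms.** The words with a given prefix $(x_0,\dots,x_q)$ have values of $\Gamma$ in an interval of length $O(2^{n-q})$, with gaps at most $3$. Call the prefix *bad* if one of these values is within distance $3$ of one of the four numbers $\min Z_i$, $\max Z_i$. At most four words share a value of $\Gamma$, so $O(2^{n-q})$ words have a bad prefix. For these words put $A^\pm=0$. For all other words put

$$A^-=g-1-\sigma^-,\qquad A^+=\sigma^+-g-3 .$$

In both cases the stated room is contained in $\partial F(U(y))$.

If a prefix is not bad, all its values of $\Gamma$ lie on the same side of each of the four numbers, at distance greater than $3$. The sets $(Z_i-\Gamma)\cap\{-3,\dots,3\}$ then depend only on the prefix and on $\Gamma\bmod9$. This residue is determined by $x_0,x_n,x_{n+1}$. These two sets and $d$ determine $\sigma^\pm-g$, which proves (i).

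Finally,

$$\sum_y(2+A^-+A^+)\ge\Sigma-2\cdot2^{n+3}-O(q2^{n-q})=(1-O(1/q))\,\Sigma,$$

which proves (ii). ∎

We now extend this configuration to almost all coordinates. Put

$$s=\lfloor\sqrt m\rfloor,\quad S=[-1,m-s-2],\quad B=[m-s-1,m-2],\quad D=[-1,q]\cup[n,n+1+q].$$

Thus $B$ is the complement of $S$, $|B|=s$ and $|D|=2q+4$.

**Lemma 6.** *There is an integer-valued function $\omega$ of the coordinates in $D$, with $2\le\omega\le O_q(1)$ and with mean $\bar\omega$, that has the following property. For every integer $\mu\ge1$, there is a configuration on $S$ with rooms $[\rho,\rho+\mu\omega)$, where $\rho$ is a polynomial of degree at most $|D|+1$. Its size satisfies*

$$H\le(1+O(1/q))\,2^{m-s}\mu\bar\omega .$$

*Proof.* Let $S_1=[-1,n+1+q]$ and $k=|S|-|S_1|$. Apply Lemma 5 with $K=2^{q+k}\mu$.

First use Lemma 4 to pass from $S_0$ to $S_1$. Take $\rho=Kg$, $\lambda=2^{k+1}\mu$, and $KA^\pm$ in place of $A^\pm$. The function in (5.2) is a quadratic polynomial, so it lies in $\mathcal V(S_0)$ by (2.1). The new rooms are $[\rho',\rho'+2^k\mu\omega)$, where

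$$\rho'=Kg+2^{k+1}\mu Y-KA^-1[Y=0],\qquad\omega=2+2^qA^-1[Y=0]+2^qA^+1[Y=2^q-1].$$

Here $\omega$ depends only on the coordinates in $D$, and not on $\mu$. The function $\rho'$ is an affine function plus a function of the coordinates in $D$.

Next use Lemma 4 to pass from $S_1$ to $S$, with starting point $\rho'$, with $\lambda=\mu\omega$, and with $A^\pm=0$. Call the new binary number $Y'$. The function in (5.2) is a quadratic polynomial plus a function of the coordinates in $D\cup(S\setminus S_1)$. These coordinates lie in the arc $[n,m+q]$, which has $n+q+2<|S_1|$ points. So (5.2) holds again.

The final rooms start at $\rho=\rho'+\mu\omega Y'$ and have length $\mu\omega$. Both steps preserve the size and the total room, and the total room equals $2^{m-s}\mu\bar\omega$. ∎

### 5.3. Sharing the states among the shifts

Let $R$ be the set of $r$ such that $(B\cup D)+r$ is disjoint from $B$. For $r\in R$, an *$r$-block* is a set of $2^s$ states that agree outside $B+r$. The function $\omega_r$ is constant on each $r$-block, and it measures the number of knots available there.

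**Lemma 7.** *There is a map $\pi:\Omega\to R$, independent of the coordinates in $B$, such that every $r$-block contains at most*

$$\left\lceil\big(1+O_q(m^{-1/4})\big)\frac{2^s\,\omega_r}{m\,\bar\omega}\right\rceil$$

*states with $\pi=r$.*

*Proof.* We delete the coordinates in $B$ and work on the remaining cube. Expand $\nu=\omega/\bar\omega$ in the characters $\chi_I=\prod_{i\in I}(-1)^{x_i}$:

$$\nu=1+\sum_{\emptyset\ne I\subset D}\widehat\nu(I)\chi_I,\qquad|\widehat\nu(I)|\le1 .$$

Choose an element $i(I)$ in each such $I$. Let $R'$ consist of those $r'\in R$ for which $r'+D-B\subset R$. The complement of $R'$ is covered by $O_q(1)$ arcs of length at most $3s$, so $|R'|=m-O_q(s)$. For $r\in R$, define

$$\psi^r=-\frac1s\sum_{\substack{r'\in R',\ \emptyset\ne I\subset D\\ i(I)+r'\in B+r}}\widehat\nu(I)\,\chi_{I+r'} .$$

Each pair $(r',I)$ occurs for exactly $s$ values of $r\in R$. Hence $\sum_{r\in R}\psi^r=\sum_{r'\in R'}(1-\nu_{r'})$. It follows that, at every state,

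$$\sum_{r\in R}\big(\nu_r+|\psi^r|\big)\ge|R'|. \tag{5.5}$$

The sum defining $\psi^r$ has at most $s2^{|D|}$ terms. On an $r$-block, $\chi_{I+r'}$ restricts to $\pm\chi_{I'}$, where $I'=(I+r')\cap(B+r)$. Since $i(I)+r'\in I'$, a given $I'$ comes from at most $|D|2^{|D|}$ pairs. By orthogonality, the mean square of $\psi^r$ on the block is $O_q(1/s)$. Also, $\nu$ is bounded below by a positive constant depending on $q$. Therefore the sum of $\nu_r+|\psi^r|$ over the block is at most $(1+O_q(s^{-1/2}))2^s\nu_r$.

Now sum (5.5) over an arbitrary set $\mathcal X$ of states. We obtain

$$|\mathcal X|\le\sum_{r\in R}\ \sum_{r\text{-blocks meeting }\mathcal X}\big(1+O_q(m^{-1/4})\big)\frac{2^s\nu_r}m .$$

This is Hall's condition for assigning each state to a block containing it, with the stated capacities. Hall's marriage theorem gives $\pi$. ∎

### 5.4. The minimal number of levels

**Theorem 2.** *For every $\eta>0$ there is $m_0$ with the following property. For each odd $m\ge m_0$ there is a filter $\widetilde U$ such that, for every multiple $N\ge(1+\eta)2^m$ of $m$, every strictly positive distribution belongs to $\mathcal M(m,N)$, with a filter of the form $\beta\widetilde U$, $\beta>0$.*

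*Proof.* Take the configuration of Lemma 6 with

$$\mu=\left\lceil\Big(1+\frac1q\Big)\frac{2^s}{m\bar\omega}\right\rceil .$$

Since $2^s/m\to\infty$, two facts hold for large $m$. First, $mH\le(1+O(1/q))2^m$. Second, by Lemma 7, each $r$-block contains fewer than $\mu\omega_r$ states with $\pi=r$.

We apply Lemma 3 with $J=B$ and

$$\phi^{r,y}(\tau)=\rho(y)\,\tau+\sum_{\substack{x':\ (T^rx')|_S=y\\ \pi(x')=r}}\big(\tau-Y_r(x')+\tfrac12\big)_+ .$$

The slopes of this ramp lie in the room of $y$, by the second fact.

We check (5.1). The linear terms contribute $\sum_r\rho_rY_r$. This polynomial has degree at most $|D|+2$, so it lies in $\mathcal V(S)$ by (2.1). The other terms occur only for $r\in R$. For these $r$ the arcs $B+r$ and $B$ are disjoint, and $\pi$ ignores the coordinates in $B$. Hence their contribution depends only on the coordinates in $S$.

We obtain a filter $\widetilde U=U+\epsilon Y$ and ramps $\widetilde F^r$. Take the knots of these ramps as thresholds. By Lemma 3(i), $\mathcal R(\widetilde U,t)\simeq0$. By Lemma 3(ii), no threshold is a value of $\widetilde U$, because the knots of $\phi^{r,y}$ are half-integers.

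It remains to show that the step functions span $\mathbb R^\Omega$. Let $x$ be a state and let $r=\pi(x)$. Then $\widetilde F^r$ has a knot at $\widetilde U_r(x)-\epsilon/2$. From its step function subtract that of the knot which, by Lemma 3(iii), separates the $r$-block of $x$ from the next one. For the last block subtract nothing. The result is the indicator function of

$$C_x=\{x'\text{ in the }r\text{-block of }x:\ Y_r(x')\ge Y_r(x)\}.$$

Order $\Omega$ lexicographically, reading the coordinates cyclically from a point of $B$. Since $B+r$ avoids $B$, this order agrees on every $r$-block with the order of $Y_r$. Thus $x$ is the least element of $C_x$. The $2^m$ indicator functions form a triangular system, and hence a basis of $\mathbb R^\Omega$.

Choose $q$ so large that $mH\le(1+\eta)2^m$, and apply Lemma 2. ∎

**Theorem 3.** *(i) For every $0<\delta<\frac12$ there is $m_0$ such that, if $p$ is odd and $m=p^l\ge m_0$, then*

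$$\lceil m\log_p2-\delta\rceil\le L(p,l)\le\lceil m\log_p2+\delta\rceil .$$

*(ii) For each odd $p$, the equality $L(p,l)=\lceil p^l\log_p2\rceil$ holds for infinitely many $l$.*

*(iii) For $l\ge3$, we have $2^l\le L(2,l)\le2^l+l$.*

*Proof.* (i) For large $m$ we have $2^m-2m-1\ge3^{-\delta}2^m\ge p^{-\delta}2^m$, so Proposition 1 gives the lower bound. Theorem 2 with $1+\eta=3^\delta$ gives the upper bound.

(ii) The distance from $p^l\log_p2$ to the nearest integer is never zero. As long as it is less than $1/(2p)$, it is multiplied by $p$ when $l$ increases by one. It is therefore at least $1/(2p)$ for infinitely many $l$. Use (i) with $\delta=1/(3p)$.

(iii) For $m\ge8$ we have $2^m-2m-1>2^{m-1}$. Apply Proposition 1 and Theorem 1(ii). ∎

## 6. Discussion

### 6.1. Related work

For RBMs with untied weights, universality was proved with $2^m+1$ hidden units in [4] and with $2^{m-1}-1$ in [7]. Montúfar and Rauh [8] reduced this to about $2^{m+1}(\ln m)/m$ units, which carry of order $2^m\ln m$ parameters. Theorem 2 shows that, for odd $m$, the number of hidden units in [4] remains asymptotically sufficient when all weights are tied to one filter. The resulting model has $(1+o(1))2^m$ effective parameters, asymptotically the dimension of the simplex.

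Several ingredients of our proofs come from elsewhere. The filter of Theorem 1 is a perfect sequence obtained from an all-pass function, a known construction, see Pei and Chang [9]. The truncated filter $\Gamma$ is modeled on Huffman's sequences [3]. The tropical RBM was introduced in [2] to compute dimensions. Smirnov [11] used Brouwer's theorem to pass from approximation to exact representation in sigmoid belief networks. Training only the biases is studied in [12] for feedforward and recurrent networks. There the units have independent random weights and output coefficients of both signs, so the convexity problem does not arise.

### 6.2. Open problems

We have not obtained the sharp constant for even $m$. By Theorem 1(ii), a proof would have to let the direction of the filter depend on the target.

**Problem 1.** Do $(1+o(1))2^m$ hidden units suffice for even $m$? This would give $L(2,l)\in\{2^l,2^l+1\}$ for large $l$.

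**Problem 2.** For odd $p$, does $L(p,l)=\lceil p^l\log_p2\rceil$ hold for all large $l$?

Our networks use weights on widely separated scales. We make no claim about bounded weights or about training.

## 7. Conclusions

When the visible field of a $p$-adic DBN is copied to a deeper tree, the new levels contribute only new biases to the marginal distribution. These biases are enough to represent every strictly positive distribution. For odd $p$ and large $m=p^l$, almost every bias supplies one dimension of the simplex, and the minimal universal depth exceeds the counting bound by at most one level.

## References

[1] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[2] M. A. Cueto, J. Morton, B. Sturmfels, Geometry of the restricted Boltzmann machine, *Contemp. Math.* 516 (2010).

[3] D. A. Huffman, The generation of impulse-equivalent pulse trains, *IRE Trans. Inform. Theory* 8 (1962).

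[4] N. Le Roux, Y. Bengio, Representational power of restricted Boltzmann machines and deep belief networks, *Neural Comput.* 20 (2008), 1631–1649.

[5] H. Lee, R. Grosse, R. Ranganath, A. Y. Ng, Convolutional deep belief networks for scalable unsupervised learning of hierarchical representations, *ICML*, 2009.

[6] G. Montúfar, Restricted Boltzmann machines: introduction and review, arXiv:1806.07066.

[7] G. Montúfar, N. Ay, Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines, *Neural Comput.* 23 (2011), 1306–1319.

[8] G. Montúfar, J. Rauh, Hierarchical models as marginals of hierarchical models, arXiv:1508.03606.

[9] S.-C. Pei, K.-W. Chang, Arbitrary length perfect integer sequences using all-pass polynomial, *IEEE Signal Process. Lett.* 26 (2019).

[10] J. Rauh, Optimally approximating exponential families, *Kybernetika* 49 (2013).

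[11] G. Smirnov, Deep belief networks are exact, arXiv:2609.05572.

[12] E. Williams et al., Expressivity of neural networks with random weights and learned biases, arXiv:2407.00957.

[13] W. A. Zúñiga-Galindo, $p$-Adic statistical field theory and deep belief networks, arXiv:2207.13877.

[14] W. A. Zúñiga-Galindo, C. He, B. A. Zambrano-Luna, $p$-Adic statistical field theory and convolutional deep Boltzmann machines, arXiv:2302.03817.
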